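# EXACT RATE OF ASYMPTOTIC INDEPENDENCE OF THE ESTIMATED REGRESSION FUNCTION AT DISTINCT POINTS

Claude

*Autonomous unpublished manuscript*

Schuster showed that the values of the Nadaraya–Watson estimate at distinct points are independent in the limit. We find their total variation distance from independence. Suppose the joint density is continuous, the design density is bounded and is positive near the points, and a uniform second moment condition holds. Let the kernel be a bounded density of compact support, and let the bandwidth satisfy $a_n\to0$ and $na_n\to\infty$. For two points the distance is then asymptotic to $1/(\pi e n)$, whatever the distribution, kernel and bandwidth. For $k$ points of a compact set with disjoint windows it is asymptotic to $\gamma_k/n$, uniformly in $k$, where $\gamma_k\sim k/(8\pi e)^{1/2}$. We also show how this law fails for heavy-tailed kernels, and for binary responses with the uniform kernel.

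## 1. Introduction and summary

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Nadaraya (1964) and Watson (1964) estimate $m(x)=E[Y\mid X=x]$ by

$$m_n(x)=\sum_{i=1}^n Y_iK((x-X_i)/a_n)\Big/\sum_{i=1}^nK((x-X_i)/a_n),$$

with $0/0=0$. Schuster (1972) proved that at distinct points the standardized vector $(m_n(x_1),\dots,m_n(x_k))$ has a normal limit with diagonal covariance matrix. Asymptotic normality has since been obtained for far more general designs; see Schafgans and Zinde-Walsh (2026). We ask how nearly independent the coordinates are. Let

$$\Delta_n=\sup_B|P_n(B)-P_n'(B)|,$$

where $P_n$ is the law of the vector, $P_n'$ is the product of its marginals, and $B$ ranges over Borel sets.

Schuster treats the numerators and denominators as a joint vector, and bounds their correlations at different points by $O(a_n)$. The closest result we know in total variation is that of Falk and Reiss (1992), who approximate the observations near the several points by independent Poisson processes. For disjoint windows that approach gives $\Delta_n=O(ka_n)$. No argument that bounds the dependence of the local samples can improve this for two points, since we shall see that the denominators alone are at a distance of exact order $a_n$ from independence.

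The ratios are much closer to independence. Under the conditions of Theorem 1,

$$\Delta_n\sim\frac1{\pi e\,n}\quad(k=2),\qquad\qquad \Delta_n\sim\frac{k}{(8\pi e)^{1/2}\,n}\quad(k\to\infty).$$

This gains a factor $na_n$ over the Poisson bound. In particular $\Delta_n\to0$ even when the windows fill an interval, where that bound does not tend to zero.

The explanation is as follows. Disjoint windows interact only by competing for the $n$ observations. A ratio feels the local sample size only through its variance, and the score of a normal variable for its log precision is always $(1-Z^2)/2$. Most of the work lies in showing that the exact law of the ratio holds no further information about the local sample size. Theorem 3 shows that this can fail for arithmetic reasons. Theorem 2 treats kernels of unbounded support.

The same question for extreme order statistics was answered by Falk and Kohne (1986). A rate $k/n$ with an explicit constant occurs in the conditional limit theorem of Diaconis and Freedman (1988). We use several known devices: Fourier inversion to condition on a total, as in Holst (1979); splitting off a smooth component, as in Bally and Caramellino (2016); Hoeffding's orthogonal decomposition; and Lindeberg's replacement method.

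## 2. Statement of the theorems

The points will lie in a compact set $I$ contained in an open set $I_0$. Let $g$ be the density of $X$. Our conditions are:

(i) $K$ is a bounded probability density.

(ii) $a_n\to0$ and $na_n\to\infty$.

(iii) $(X,Y)$ has a density $f$ that is continuous on $I_0\times R$, and $g(x)=\int f(x,y)\,dy$ is positive on $I_0$.

(iv) $g$ is bounded, and $\sup_x\int_{|y|>M}y^2f(x,y)\,dy\to0$ as $M\to\infty$.

Schuster does not assume the continuity in (iii) or the uniformity in (iv). On the other hand, we need no derivatives and no third moment.

Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables with density $\phi$. Put $H(z)=z^2-1$ and

$$\gamma_k=\tfrac18\,E\Big|\sum_{1\le i<j\le k}H(Z_i)H(Z_j)\Big|.$$

**THEOREM 1.** *Suppose* (i)–(iv) *hold and $K$ vanishes outside $[-1,1]$. Then $n\Delta_n/\gamma_k\to1$, uniformly over all $k\ge2$ and all $x_1,\dots,x_k\in I$ with $|x_i-x_j|\ge2a_n$ for $i\ne j$. Moreover $\gamma_2=1/(\pi e)$ and $\gamma_k/k\to(8\pi e)^{-1/2}$.*

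For general kernels write $K_j=K((x_j-X)/a_n)$ and

$$b_j=nEK_j,\qquad \bar m_j=\frac{EK_jY}{EK_j},\qquad s_j^2=nEK_j^2(Y-\bar m_j)^2,\qquad T_j=\frac{b_j}{s_j}(m_n(x_j)-\bar m_j).$$

Let $T'$ have independent coordinates and the same marginals as $T=(T_1,\dots,T_k)$. Let $\rho_{ij}$ be the correlation of $K_i(Y-\bar m_i)$ with $K_j(Y-\bar m_j)$, and put

$$\kappa_n=\max_{i\ne j}\int K(u)K(u+(x_i-x_j)/a_n)\,du,\qquad \omega(x)=g(x)\operatorname{Var}[Y\mid X=x].$$

**THEOREM 2.** *Suppose* (i)–(iv) *hold and $na_n/(\log n)^2\to\infty$. Let $k$ be fixed, and let $x_1,\dots,x_k\in I$, which may depend on $n$, satisfy $\min_{i\neq j}|x_i-x_j|/a_n\to\infty$. Then, uniformly over Borel sets $B$,*

$$P(T\in B)-P(T'\in B)=\int_B\sum_{i<j}\Big\{\rho_{ij}z_iz_j-\frac{H(z_i)H(z_j)}{4n}\Big\}\prod_{l=1}^k\phi(z_l)\,dz+o(n^{-1}+\kappa_n).\tag{1}$$

**COROLLARY.** *In Theorem 2 let the points be fixed, and let $q>1$.*

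(a) *If $K(u)=O(|u|^{-q})$ and $na_n^q\to0$, then $n\Delta_n\to\gamma_k$.*

(b) *If $k=2$ and $K(u)\sim A|u|^{-q}$ as $|u|\to\infty$, with $A>0$, then*

$$\Delta_n\sim\tfrac12E\max\Big\{\rho\,a_n^q|Z_1Z_2|,\ \frac{|H(Z_1)H(Z_2)|}{4n}\Big\},\qquad \rho=\frac{A\{\omega(x_1)+\omega(x_2)\}}{|x_1-x_2|^q\{\omega(x_1)\omega(x_2)\}^{1/2}\int K^2}.$$

*In this case $n\Delta_n\to1/(\pi e)$ if and only if $na_n^q\to0$.*

Part (a) covers the normal kernel with $a_n=n^{-\epsilon}$ for every $0<\epsilon<1$. For $3<q<5$, the transition in (b) falls inside Schuster's range $na_n^3\to\infty$, $na_n^5\to0$.

The expansion also gives the sign of the dependence. If $k=2$ and $n\kappa_n\to0$, then for each $t>0$,

$$P(|T_1|\le t,\,|T_2|\le t)-P(|T_1|\le t)P(|T_2|\le t)\sim-t^2\phi^2(t)/n.$$

For a centered normal vector this difference is never negative (Šidák, 1967).

**THEOREM 3.** *Suppose* (i) *and* (ii) *hold and $Y$ takes only the values $0$ and $1$. Let $g$ be bounded, and let $g$ and $m$ be continuous on $I_0$, with $g>0$ and $0<m<1$ there.*

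(a) *If $K$ vanishes outside $[-1,1]$ and has a continuous nonzero derivative on some interval, the conclusion of Theorem 1 holds.*

(b) *If $K$ is uniform on $[-1,1]$, then for two fixed distinct points of $I$,*
$$\Delta_n\sim(2/\pi)\{g(x_1)g(x_2)\}^{1/2}a_n.$$

## 3. Proof of theorems

We write $a=a_n$ and $\lambda=na$, and take $n$ large. The positive constants $c,C$ may change from line to line but do not depend on $n$ or on the points. The points may vary with $n$, so every limit is uniform in them. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, $|\cdot|_1$ for the $L^1$ norm of a function, and u.i. for "uniformly integrable."

By (iii) and (iv), the functions $\int y^rf(x,y)\,dy$, $r=0,1,2$, are bounded, and are continuous on $I_0$. Hence

$$b_j\sim\lambda g(x_j),\qquad \bar m_j-m(x_j)\to0,\qquad s_j^2\sim\lambda\,\omega(x_j)\textstyle\int K^2.\tag{2}$$

Put $\alpha_j=K_j/b_j$ and $\beta_j=K_j(Y-\bar m_j)/s_j$. Then $T_j$ is the sample sum of $\beta_j$ divided by that of $\alpha_j$. By (2) and (iv),

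$$0\le\alpha_j\le CK_j/\lambda,\qquad|\beta_j|\le CK_j(1+|Y|)/\sqrt\lambda,\tag{3}$$

$$nE\alpha_j=1,\qquad E\beta_j=0,\qquad nE\beta_j^2=1,\qquad nE\beta_j^2\min(1,|\beta_j|)\to0.\tag{4}$$

Let $\xi=(\alpha_j,\beta_j)_{j\le k}$, and let $\xi'$ consist of $k$ independent pairs with the same respective laws. We consider sums $(D,V)=(D_j,V_j)_{j\le k}$ formed in two ways.

*Poisson scheme.* Here $k=1$ and $K$ vanishes outside $[-1,1]$. We sum $\xi$ over a sample whose size is Poisson with mean $n$. The number $N$ of observations in the window $|X-x_1|<a$ has mean $\nu\in[c\lambda,C\lambda]$.

*Mixed scheme.* Here the points are as in Theorem 2. We sum $l$ copies of $\xi$ and $n-1-l$ copies of $\xi'$, all independent, where $l=l_n$ is arbitrary. Since $K\in L^2$, we have $|\rho_{ij}|=|nE\beta_i\beta_j|\le C\kappa_n\to0$.

In both schemes Bernstein's inequality gives

$$P(\max_j|D_j-1|>\tfrac12)\le Ce^{-c\lambda},\tag{5}$$

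and $D_j\to1$ in probability. By (4), $V$ is asymptotically standard normal and $E|V|^2\to k$, so $|V|^2$ is u.i.

We need six lemmas. In the first four, $k$ is fixed. The first two show that $V$ has an exactly normal summand, outside an event of very small probability.

**LEMMA 1.** *Let $U_1,\dots,U_M$ be independent and uniform on $[-1,1]^k$. Let $A_1,\dots,A_M$ be matrices which, with their inverses, have norm at most $B$. Then the law of $\sum A_lU_l$ is within $Ce^{-c\sqrt M}$, in total variation, of the convolution of $N(0,\sigma^2\mathrm{Id})$ with a law on the ball of radius $CM$. Here $c,C$ depend only on $k,B$, and $\sigma^2\in[cM,CM]$ depends only on $k,B,M$.*

PROOF. Let $r=\lfloor\sqrt M\rfloor$. Let $F$ be the density, and $\Lambda$ the cumulant generating function, of the sum of a block of $r$ terms. For $|t|\le1$ the eigenvalues of the Hessian of $\Lambda(t)$ lie in an interval $[c_1r,Cr]$. If $|z|<c_1r/2$, minimizing $\Lambda(t)-t\cdot z$ over the unit ball gives a point $t$ with $\nabla\Lambda(t)=z$ and $|t|\le2|z|/(c_1r)$.

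The tilted density $e^{t\cdot y-\Lambda(t)}F(y)$ is log-concave and has mean $z$. By Chebyshev's inequality its supremum is at least $cr^{-k/2}$. The value of a log-concave density on $R^k$ at its mean is at least $e^{-k}$ times its supremum (Fradelizi, 1997). As $\Lambda\ge0$, we obtain

$$F(z)\ge cr^{-k/2}\exp\{-2|z|^2/(c_1r)\}\qquad(|z|<c_1r/2).$$

Thus the law of the block is a mixture giving a fixed weight $\epsilon>0$ to $\Gamma$, the law $N(0,\frac14c_1r\,\mathrm{Id})$ conditioned on $|z|<c_1r/2$.

Take $r$ disjoint blocks. With probability at least $1-e^{-cr}$, at least $r'=\lceil\epsilon r/2\rceil$ of them draw the component $\Gamma$. Given this event, the law of the whole sum is the convolution of $r'$ copies of $\Gamma$ with a law on the ball of radius $CM$. Removing the conditioning from these copies costs at most $Cre^{-cr}$. ∎

**LEMMA 2.** *In either scheme there are a number $\tau=\tau_n\in[c,C]$ and, on an enlarged probability space, random vectors $R,G$ such that $|R|^2$ is u.i. and*

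$$P(V\ne R+\tau G)\le Ce^{-c\sqrt\lambda}.$$

*The vector $G$ is standard normal and independent of $(D,R)$. In the Poisson scheme it is independent of $(N,D,R)$.*

PROOF. Choose $L,\epsilon>0$ so that $\{|u|\le L:K(u)\ge\epsilon\}$ has positive measure. Let $E_j$ be the set of $x$ such that

$$|x-x_j|\le La,\qquad K((x_j-x)/a)\ge\epsilon,\qquad K((x_i-x)/a)\le\epsilon/(2k)\quad(i\ne j).$$

These sets are disjoint. They have measure at least $ca$, because $K$ is integrable and $|x_i-x_j|/a\to\infty$. By (iii) and compactness there are a fixed $\delta>0$ and numbers $y_j$ with $f\ge\delta$ on $E_j\times[y_j-\delta,y_j+\delta]$. We may therefore mark each observation as being of type $j$, with probability at least $ca$, in such a way that given this mark and $X$, the response is uniform on $[y_j-\delta,y_j+\delta]$.

Consider the Poisson scheme, or the copies of $\xi$ when $l\ge(n-1)/2$. For a suitable $M=\lfloor c\lambda\rfloor$ there are at least $M$ observations of each type, except with probability $Ce^{-c\lambda}$. Condition on everything but the responses of the first $M$ of each type. This fixes $N$ and $D$, and

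$$V=V_0+\lambda^{-1/2}\sum_{i=1}^MA_iU_i$$

with $V_0$ fixed. Up to row factors bounded above and below, each $A_i$ is a bounded matrix with diagonal entries at least $\epsilon$ and other entries in $[0,\epsilon/(2k)]$. So Lemma 1 applies.

If $l<(n-1)/2$, use the copies of $\xi'$ instead. Each comes from $k$ independent observations, the $j$th affecting only coordinate $j$. The same construction then gives diagonal matrices.

A conditional maximal coupling now yields $R$ and $G$, with $\tau=\sigma/\sqrt\lambda$ and $|V-R|\le C\sqrt\lambda$. When there are too few marks, take $R=V$ and an independent $G$. It follows that $\|V-R-\tau G\|_2\to0$, and hence $|R|^2$ is u.i. ∎

Let $p=p_0=p(d,r)$ be the density of $(r+\tau Z)/d$, regarded as a function of $z$. With $\zeta=(dz-r)/\tau$, put

$$p_1=\partial_rp=\frac\zeta\tau\,p,\qquad p_2=\partial_dp+\tfrac12\partial_r^2p=\Big\{\frac{1-\zeta^2-r\zeta/\tau}d+\frac{\zeta^2-1}{2\tau^2}\Big\}p.\tag{6}$$

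Dropping the index $j$, the effect of one more observation on this density is

$$h=p(d+\alpha,r+\beta)-p(d,r).$$

We write $\eta=\alpha(1+|r|)$ and $|F|_*=(\int F^2/p\,dz)^{1/2}$, and use $E_\xi$ for expectation over $\xi$ alone.

**LEMMA 3.** *There are numbers $\epsilon_n\to0$ such that, for $\frac12\le d\le2$ and $e_n(r)=(1+|r|)\min\{1,\epsilon_n(1+|r|)\}$,*

$$|h|_1\le C\min(1,\eta+|\beta|),\qquad|h-\beta p_1|_1\le C\{\eta+|\beta|\min(1,|\beta|)\},\tag{7}$$

$$|nE_\xi h-p_2|_1\le Ce_n(r),\tag{8}$$

$$\big|nE_\xi[h;|\beta|\le1]-p_2\big|_*\le Ce_n(r)\qquad\text{if }|r|\le\lambda.\tag{9}$$

PROOF. Put $s=\alpha/d$ and $t=(\beta-sr)/\tau$. Then $1+h/p=(1+s)\phi((1+s)\zeta-t)/\phi(\zeta)$. For bounded $s\ge0$ and bounded $t$, Taylor's formula gives

$$h/p=s(1-\zeta^2)+t\zeta+\tfrac12t^2(\zeta^2-1)+O\big(e^{C|\zeta|}(s^2+s|t|+|t|^3)\big).$$

Let $h^\circ=\beta\partial_rp+\alpha\partial_dp+\frac12\beta^2\partial_r^2p$. When $\eta+|\beta|$ is bounded, it follows that

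$$|h-h^\circ|_1\le|h-h^\circ|_*\le C\Psi,\qquad\Psi=(\eta+\beta^2)\min(1,\eta+|\beta|).$$

We always have $|h|_1\le2$ and $|h^\circ|_*\le C(|\beta|+\eta+\beta^2)$. So $|h-h^\circ|_1\le C\Psi$ without restriction, and $|h^\circ|_*\le C\Psi$ when $|\beta|>1$. Together with $|p_1|_1\le C$, these bounds give (7).

By (4), $nE_\xi h^\circ=p_2$. By (3), $\eta$ is bounded when $|r|\le\lambda$. Hence the left sides of (8) and (9) are at most $CnE_\xi\Psi$. Finally,

$$nE_\xi\Psi\le(2+|r|)\min\{1,C(1+|r|)/\lambda\}+(1+|r|)\,nE\alpha|\beta|+nE\beta^2\min(1,|\beta|),$$

and $nE\alpha|\beta|\le C\lambda^{-1/2}$. ∎

Since $|R|^2$ is u.i., we have $\|e_n(|R|)\|_2\to0$. Put $\phi_0=\phi$, $\phi_1=z\phi$ and $\phi_2=-\frac12H\phi$. In products of such functions, the factor indexed by $j$ is a function of $z_j$.

**LEMMA 4.** *In either scheme, let $\mathcal G$ be an event determined by $(D,R)$, of probability tending to one, on which $D\in[\frac12,2]^k$. If $i_1,\dots,i_k\in\{0,1,2\}$ and at most two of them equal $2$, then*

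$$E\Big[1_{\mathcal G}\prod_jp_{i_j}(D_j,R_j)\Big]\to\prod_j\phi_{i_j}\quad\text{in }L^1(R^k).$$

PROOF. The product has $L^1$ norm at most $C(1+|R|^2)$, so the contribution of $|R|>M$ is uniformly small for large $M$. On $|R|\le M$ the product lies in a fixed compact subset of $L^1$, since it depends continuously on $(D,R,\tau)$. The closed convex hull of that set and $0$ is compact. Our sequence is therefore relatively compact in $L^1$.

To identify the limit, let $F$ be smooth with compact support. Integration by parts gives

$$\int Fp_1=\int\frac{F'}d\,p,\qquad\int Fp_2=\int\Big(\frac{F''}{2d^2}-\frac{zF'}d\Big)p.$$

The same identities hold with $d=1$ and with $\phi,\phi_1,\phi_2$ in place of $p,p_1,p_2$. Test against products of such functions $F$. The result follows because $D_j\to1$ in probability and $((R_j+\tau G_j)/D_j)_{j\le k}$ is asymptotically standard normal. ∎

The next lemma is the main step. In the Poisson scheme, with $T$ the standardized estimate, put

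$$S=E[N-\nu\mid T],\qquad\chi(\theta)=Ee^{i\theta N},\qquad\psi(\theta)=\frac{E[e^{i\theta N}\mid T]}{\chi(\theta)}-1.$$

The variable $S$ is the score of $T$ for the logarithm of the sampling intensity. Part (a) implies that the Fisher information $ES^2$ tends to $\frac12$, although the local sample carries information $\nu\to\infty$.

**LEMMA 5.** (a) *$S^2$ is u.i., and $S$ converges in distribution to $-\frac12H(Z)$.*

(b) *$|\chi(\theta)|\,\|\psi(\theta)\|_2\le C|\theta|$ for $|\theta|\le\pi$.*

(c) *$\|\sqrt n\,\psi(t/\sqrt n)-itS\|_2\to0$ for each fixed $t$.*

PROOF. Let $\mathcal G=\{\frac12\le D\le2,\ |R|\le\lambda\}$. By (5) and Lemma 2, $P(\mathcal G^c)=o(\lambda^{-2})$. Let $W$ be $1_{\mathcal G}$ times the expression in braces in (6), evaluated at $(d,r,\zeta)=(D,R,G)$. Then $|W|\le C(1+G^2)(1+|R|)$. As $G$ and $R$ are independent, $W^2$ is u.i.

We claim that, uniformly over complex functions $u$ on the integers with $|u|\le1$,

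$$\|\Xi\|_2\to0,\qquad\text{where }\ \Xi=E[Nu(N-1)-\nu u(N)-u(N)W\mid T].\tag{10}$$

We use Mecke's formula (Last and Penrose, 2017, Theorem 4.1): a Poisson process $\Pi$ with intensity measure $\mu$ satisfies $E\sum_{w\in\Pi}\varphi(w,\Pi)=\int E\varphi(w,\Pi+\delta_w)\,\mu(dw)$ for measurable $\varphi\ge0$.

Add to the sample an independent observation conditioned to lie in the window. Call its contribution $(\alpha^+,\beta^+)$ and the new statistic $T^+$. For bounded measurable $F$,

$$E[F(T)\{Nu(N-1)-\nu u(N)\}]=\nu E[u(N)\{F(T^+)-F(T)\}].\tag{11}$$

Call a quantity *negligible* if its modulus is at most $o(1)\|F(T)\|_2+Ce^{-c\sqrt\lambda}\sup|F|$, uniformly in $F$ and $u$. We divide the right side of (11) into three parts.

First consider $|\beta^+|>1$. The number $N'$ of sample points with $|\beta|>1$ is Poisson, and $EN'\to0$ by (4). By Mecke's formula this part is at most $E[|F(T)|(N'+EN')]$, which is negligible.

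Next consider $|\beta^+|\le1$ on $\mathcal G^c$. Mecke's formula gives $E[|F(T^+)|^2;N+1\le2\nu]\le2\|F(T)\|_2^2$. Hence

$$\|F(T^+)\|_2\le\sqrt2\,\|F(T)\|_2+Ce^{-c\lambda}\sup|F|.$$

Since $\nu P(\mathcal G^c)^{1/2}\to0$, this part is negligible by the Cauchy–Schwarz inequality.

In the remaining part, replace $V$ by $R+\tau G$ at negligible cost, and write $\tilde T=(R+\tau G)/D$. Conditioning on $(N,D,R)$ turns this part into

$$E\Big[1_{\mathcal G}\,u(N)\int F\cdot nE_\xi[h;|\beta|\le1]\,dz\Big],$$

with $h$ evaluated at $(D,R)$. By (9) and (6), this differs from $E[u(N)WF(\tilde T)]$ by at most $C\|e_n(R)\|_2\|1_{\mathcal G}F(\tilde T)\|_2$. Changing $\tilde T$ back to $T$, we conclude that $E[F(T)\Xi]$ is negligible.

Now choose $F(T)=\bar\Xi\,1(|\Xi|\le\lambda^4)$. Then $\|F(T)\|_2^2\le o(1)\|F(T)\|_2+o(1)$, so $\|F(T)\|_2\to0$. For the rest, write $\Xi=\Xi_1-\Xi_2$, where $\|\Xi_1\|_4\le C\lambda$ and $|\Xi_2|^2\le E[W^2\mid T]$ is u.i. Then $P(|\Xi|>\lambda^4)\le C\lambda^{-6}$, and so $E[|\Xi|^2;|\Xi|>\lambda^4]\to0$. This proves (10).

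Taking $u=1$ gives $\|S-E[W\mid T]\|_2\to0$, so $S^2$ is u.i. By Lemmas 2 and 4, the measures $P(T\in dz)$ and $E[S;T\in dz]$ converge in total variation to $\phi\,dz$ and $-\frac12H\phi\,dz$. Therefore $E[|S+\frac12H(T)|;|T|\le M]\to0$ for every $M$. This gives (a).

Taking $u(N)=e^{i\theta N}$, differentiation and (10) give

$$\psi'(\theta)=\frac{ie^{i\theta}}{\chi(\theta)}E[Nu(N-1)-\nu u(N)\mid T]=\frac{ie^{i\theta}}{\chi(\theta)}\{E[e^{i\theta N}W\mid T]+o(1)\},$$

where the $o(1)$ is in $L^2$ and is uniform in $\theta$. Since $\psi(0)=0$ and $|\chi(\theta)|$ decreases in $|\theta|\le\pi$, integration gives (b).

For $|\theta|\le|t|/\sqrt n$ we have $\nu\theta^2\to0$. Hence $e^{i\theta N}/\chi(\theta)$ is bounded and tends to $1$ in probability, uniformly on that range. Thus $\|\psi'(\theta)-iS\|_2\to0$ uniformly there, which gives (c). ∎

We now return to a fixed sample size, and let $k$ depend on $n$.

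**LEMMA 6.** *Let the points be as in Theorem 1, and let $T_j$ be any statistic of the unordered observations in the $j$th window. Define $S_j,\chi_j,\psi_j$ as above under Poisson sampling. Suppose that $kB_n^2/n\to0$ and that, uniformly in $j$,*

$$|\chi_j(\theta)|\,\|\psi_j(\theta)\|_2\le CB_n|\theta|\quad(|\theta|\le\pi),\qquad\|\sqrt n\,\psi_j(t/\sqrt n)-itS_j\|_2=o(B_n)\quad(t\text{ fixed}).\tag{12}$$

*Then, for a sample of size $n$, the total variation distance between the law of $(T_1,\dots,T_k)$ and the product of its marginals is*

$$\frac1{2n}E\Big|\sum_{i<j}S_iS_j\Big|+o(kB_n^2/n).$$

PROOF. All expectations refer to Poisson sampling, under which the windows are independent. By (12), $\|S_j\|_2\le CB_n$.

Let $\chi_0$ be the characteristic function of the count outside the windows. This count has mean at least $cn$, because $I_0$ contains an interval at positive distance from $I$. So $|\chi_0(\theta)|\le e^{-cn\theta^2}$ for $|\theta|\le\pi$.

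Sampling with fixed size is Poisson sampling conditioned on the total count $N^*$ being $n$. The density of the joint law relative to its Poisson counterpart is therefore $L=P(N^*=n\mid T_1,\dots,T_k)/P(N^*=n)$. Fourier inversion, with $\theta=t/\sqrt n$, gives

$$L=\int_{|t|\le\pi\sqrt n}w_n(t)\prod_{j=1}^k(1+\psi_j(\theta))\,dt,\qquad w_n(t)=\frac{e^{-in\theta}\prod_{j=0}^k\chi_j(\theta)}{2\pi\sqrt n\,P(N^*=n)}.$$

By Stirling's formula, $w_n(t)\to\phi(t)$ and $|w_n(t)|\le Ce^{-ct^2}\prod_{j\ge1}|\chi_j(\theta)|$.

Expand $L=\sum_JL_J$, where $L_J=\int w_n\prod_{j\in J}\psi_j\,dt$ and $L_\emptyset=1$. The $\psi_j$ are independent and centered. Hence the terms are orthogonal, and the $j$th marginal density is $1+L_{\{j\}}$. By (12) and dominated convergence, uniformly in the indices,

$$\sqrt n\,\|L_{\{j\}}\|_2=o(B_n),\qquad\|nL_{\{i,j\}}+S_iS_j\|_2=o(B_n^2),\tag{13}$$

since $\int t\phi=0$ and $\int t^2\phi=1$.

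For the higher terms, note that

$$|\chi_j|^2(1+\|\psi_j\|_2^2)=\|E[e^{i\theta N_j}\mid T_j]\|_2^2\le1.$$

Consequently

$$|w_n|^2\Big\|\sum_{|J|\ge3}\prod_{j\in J}\psi_j\Big\|_2^2\le|w_n|^2\sum_{|J|=3}\prod_{j\in J}\|\psi_j\|_2^2\prod_{j\notin J}(1+\|\psi_j\|_2^2)\le Ce^{-ct^2}(kB_n^2t^2/n)^3.$$

Taking square roots and integrating, $\|\sum_{|J|\ge3}L_J\|_2=O((kB_n^2/n)^{3/2})$.

The product of the marginals has density $L'=\prod_j(1+L_{\{j\}})$. By (13), $\Sigma=\sum_j\|L_{\{j\}}\|_2^2$ is $o(kB_n^2/n)$, and

$$\Big\|L'-1-\sum_jL_{\{j\}}\Big\|_2^2\le e^\Sigma-1-\Sigma=O(\Sigma^2).$$

The errors in (13) for different pairs are orthogonal. Altogether,

$$\Big\|L-L'+\frac1n\sum_{i<j}S_iS_j\Big\|_2=o(kB_n^2/n).$$

The distance in question is $\frac12E|L-L'|$, and the lemma follows. ∎

PROOF OF THEOREM 1. Since $E|H(Z)|=4\phi(1)$, we have $\gamma_2=2\phi^2(1)=1/(\pi e)$. The variable

$$\frac1k\sum_{i<j}H(Z_i)H(Z_j)=\frac1{2k}\Big\{\Big(\sum_jH(Z_j)\Big)^2-\sum_jH^2(Z_j)\Big\}$$

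is bounded in $L^2$ and converges in distribution to $H(Z)$. So $\gamma_k/k\to\phi(1)/2=(8\pi e)^{-1/2}$. Each $\gamma_k$ is positive, and hence $\gamma_k\ge ck$ for all $k\ge2$.

The spacing of the points forces $k\le C/a=o(n)$. By Lemma 5, Lemma 6 applies with $B_n=1$. By Lemma 5(a) and the quantile coupling, there are independent pairs $(S_j,Z_j)$ with $\max_j\|S_j+\frac12H(Z_j)\|_2\to0$. The variables $S_iS_j-\frac14H(Z_i)H(Z_j)$ are orthogonal, so their sum has $L^2$ norm $o(k)$. Thus $\Delta_n=\gamma_k/n+o(k/n)$ along every admissible sequence of configurations. This is the asserted uniform convergence. ∎

PROOF OF THEOREM 2. Let $Q,Q'$ be the laws of $\xi,\xi'$. With products denoting convolution,

$$Q^n-(Q')^n=\sum_{l=0}^{n-1}(Q-Q')Q^l(Q')^{n-1-l}.$$

The left side of (1) is the image of this measure under the map that forms the $k$ ratios. It suffices to show that, for every sequence $l=l_n$, the image of the $l$th term, multiplied by $n$, has the expansion (1).

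Use the mixed scheme, with $\mathcal G=\{D\in[\frac12,2]^k\}$. Restricting to $\mathcal G$ and replacing $V$ by $R+\tau G$ costs $Cne^{-c\sqrt\lambda}=o(1/n)$. What remains has density

$$n\sum_{|J|\ge2}E\Big[1_{\mathcal G}\Big\{E_\xi\prod_{j\in J}h_j-\prod_{j\in J}E_\xi h_j\Big\}\prod_{j\notin J}p(D_j,R_j)\Big],\tag{14}$$

where $h_j=p(D_j+\alpha_j,R_j+\beta_j)-p(D_j,R_j)$ and $\xi$ is independent of $(D,R)$.

Consider the second product in braces. By (7) and (8), $|E_\xi h_j|_1\le C\min\{1,(1+|R|)/n\}$. Since $|R|^2$ is u.i., sets with $|J|\ge3$ contribute $o(1/n)$. By (8) and Lemma 4, the set $\{i,j\}$ contributes

$$-\frac1{4n}H(z_i)H(z_j)\prod_s\phi(z_s)+o(1/n).$$

For the first product put $\Theta=1+|Y|+|R|$. By (3) and (7),

$$|h_j|_1\le C\min(1,K_j\Theta/\sqrt\lambda),\qquad|h_j-\beta_jp_1|_1\le C\frac{K_j\Theta}{\sqrt\lambda}\min(1,\Theta/\sqrt\lambda).$$

Discard the sets with $|J|\ge3$, and for pairs replace each $h_j$ by $\beta_jp_1(D_j,R_j)$. The error in (14) is at most

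$$\frac Ca\max_{i\ne j}E[K_iK_j\Theta^2\min(1,\Theta/\sqrt\lambda)].$$

This is $o(\kappa_n)$ by (iv), since $|R|^2$ is u.i. and $R$ is independent of $(X,Y)$. Finally $nE\beta_i\beta_j=\rho_{ij}=O(\kappa_n)$. So by Lemma 4 the pair $\{i,j\}$ contributes $\rho_{ij}z_iz_j\prod_s\phi(z_s)+o(\kappa_n)$. All errors are in $L^1(R^k)$, and (1) follows. ∎

PROOF OF THE COROLLARY. In the integral defining $\kappa_n$, one of the two arguments has modulus at least $c/a$. Hence $\kappa_n=O(a^q)$, which gives (a).

For (b), split $E[K_1K_2(Y-\bar m_1)(Y-\bar m_2)]$ according to which of the two points is nearer to $X$. On the part nearer to $x_1$, substitute $x=x_1-au$. There $a^{-q}K((x_2-x)/a)$ is bounded and tends to $A|x_1-x_2|^{-q}$. Also $\int(y-\bar m_1)(y-\bar m_2)f(x,y)\,dy$ is bounded and tends to $\omega(x_1)$. The other part is symmetric. Dominated convergence and (2) give $\rho_{12}\sim\rho a^q$.

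Insert this in (1) and average over the sign of $Z_1$, using $\frac12(|s+t|+|s-t|)=\max(|s|,|t|)$. The resulting expression has exact order $a^q+1/n$, so it dominates the error term. The last assertion holds because $E\max\{t|Z_1Z_2|,|H(Z_1)H(Z_2)|\}$ is continuous and strictly increasing in $t\ge0$. ∎

PROOF OF THEOREM 3. (a) Relations (2)–(5) still hold. Beyond these, the joint density was used only to obtain Lemma 2, which we now prove again for the Poisson scheme.

By the hypothesis on $K$, there is a fixed interval $[u_0-\delta,u_0+\delta]\subset(0,\infty)$ on which each of the measures $P(K_1\in\cdot\,,Y=y)$, $y=0,1$, dominates $ca$ times Lebesgue measure. Mark the observations drawn from these uniform components. Pair the marked observations having $Y=0$ with those having $Y=1$, in order of appearance.

The weights $K',K''$ of a pair are independent and uniform. With probability $\frac12$ they satisfy $|K'-u_0|+|K''-u_0|\le\delta$. Given this event, $K''-K'$ is uniform on $[-\delta,\delta]$ and independent of $K'+K''$. There are at least $M=\lfloor c\lambda\rfloor$ such pairs, except with probability $Ce^{-c\lambda}$.

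Condition on everything but the differences in the first $M$ such pairs. Then $N$ and $D$ are fixed, and $V$ is a constant plus $\sum(K''-K')/(2s_1)$. Lemma 1 gives Lemma 2 as before, and the rest of the proof of Theorem 1 is unchanged.

(b) For *any* statistics of the windows, (12) holds with $B_n=\sqrt\lambda$. Indeed $\|e^{i\theta N}-\chi(\theta)\|_2\le|\theta|\sqrt\nu$. Also, when $\nu\theta^2\to0$,

$$e^{i\theta N}/\chi(\theta)=1+i\theta(N-\nu)+O(\nu\theta^2)\quad\text{in }L^2.$$

For two windows, Lemma 6 therefore shows that the distance from independence is always

$$\frac1{2n}E|S_1|\,E|S_2|+o(a).\tag{15}$$

With the uniform kernel, $m_n(x_j)=N^{(1)}/N$. Given $N$, the numerator $N^{(1)}$ is binomial, with parameter bounded away from $0$ and $1$. By unimodality, an integer $d$ divides $N^{(1)}$ with conditional probability at most $1/d+CN^{-1/2}$. Since $N$ has $O(N^{1/8})$ divisors, $\gcd(N^{(1)},N)\le N^{1/4}$ with probability tending to one. The denominator of $m_n(x_j)$ in lowest terms is then at least $N^{3/4}$. So, with probability tending to one, $N$ is the multiple of that denominator nearest to $\nu$.

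Thus a function of $m_n(x_j)$ equals $N$ with probability tending to one. As $(N-\nu)/\sqrt\nu$ is bounded in $L^4$, truncating this function shows that $\|S-(N-\nu)\|_2=o(\sqrt\nu)$. Hence $E|S_j|\sim(2\nu_j/\pi)^{1/2}$, where $\nu_j\sim2nag(x_j)$. Now (15) gives the result. ∎

Formula (15) also justifies the statement about denominators in Section 1. In the setting of Theorem 1 take $k=2$ and use $D_j$ as the statistic. Then $E[S_j(D_j-1)]=\operatorname{Cov}(N_j,D_j)=1$ and $\operatorname{Var}D_j\le C/\lambda$, so $\|S_j\|_2\ge c\sqrt\lambda$. Also $\|S_j\|_4\le C\sqrt\lambda$. By Hölder's inequality $E|S_j|$ has exact order $\sqrt\lambda$, and the distance of the denominators from independence has exact order $a_n$.
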